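# On the Failure of Local Convergence of the Newton Interior-Point Method without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual Newton interior-point method converges locally at a solution satisfying regularity, second-order sufficiency, and strict complementarity. We show that without the last condition the method can lose convergence itself, and not only speed, when the perturbation parameter is at most the average complementarity. We give one explicit polynomial problem with two bounds, strongly convex near its solution, that defeats three steplength rules for every constant value of their parameters. The rules are a common fraction of the step to the boundary, separate primal and dual fractions, and the longest step satisfying a centrality condition. Every neighborhood of the solution contains an open set of strictly feasible starting points from which all steps pass the sufficient decrease test, yet the iterates converge to a non-KKT point. For the first rule and an open set of fractions accumulating at one, we give a second example that survives all small smooth perturbations keeping the solution degenerate. Finally, we show that a tight safeguard linking complementarity to the residual does not restore local convergence on a nonconvex quadratic program satisfying second-order sufficiency.

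**Keywords:** Interior-point methods, primal-dual methods, strict complementarity, local convergence, counterexamples.

## 1 Introduction

El-Bakry, Tapia, Tsuchiya, and Zhang (Ref. 1) proved that damped Newton's method applied to the perturbed Karush-Kuhn-Tucker (KKT) conditions is locally convergent under the standard assumptions. Their Theorem 5.2 admits every interior starting point near the solution and needs no safeguard. Their global result, Theorem 6.1, uses two safeguards: a centrality condition, and a lower bound on complementarity in terms of the remaining residual. Their experiments omit the second one. In discussing these experiments they state that strict complementarity matters only for the speed of local convergence. We ask whether Theorem 5.2 can be improved accordingly, by dropping strict complementarity and giving up the rate.

Loss of speed at degenerate solutions was studied by Monteiro and Wright (Ref. 2) and by El-Bakry, Tapia, and Zhang (Ref. 3). Yamashita and Yabe (Ref. 4) analyzed common and separate steplengths under strict complementarity. The closest work on failure is that of Wächter and Biegler (Ref. 5); see also Benson, Shanno, and Vanderbei (Ref. 6). Their example has a nonconvex constraint, and its iterates remain infeasible and far from the solution. Byrd, Marazzi, and Nocedal (Ref. 7) studied Newton iterations attracted to points where the Jacobian is singular. For other interior-point methods, false convergence was shown by Mascarenhas (Ref. 8) and Leyffer (Ref. 9). Safeguards that keep complementarity from vanishing too early go back at least to Kojima, Megiddo, and Mizuno (Ref. 10).

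In our first two examples the constraints are bounds, the objective is strongly convex near the solution, the iterates are strictly feasible, and the Newton directions are bounded. Moreover, the whole sequence lies as close to the solution as we please. We know of no earlier example with these properties. The failure occurs because a variable and its multiplier take turns in limiting the step, so that both tend to zero and the steplengths are summable.

This behavior resembles Fuller's chattering phenomenon in optimal control; see Zelikin and Borisov (Ref. 11). We borrow the idea of prescribing self-similar iterates, and then interpolating an objective, from the quasi-Newton examples of Mascarenhas (Ref. 12) and Dai (Ref. 13). We use the free derivatives in the interpolation to make these iterates attracting.

Section 2 formulates the method. Section 3 treats the three steplength rules, and also shows that Theorem 6.1 of Ref. 1 does not extend to the algorithm without its second safeguard. Section 4 concerns stability under perturbation of the objective. Section 5 treats the algorithm with both safeguards, and Section 6 contains concluding remarks.

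## 2 Formulation of the Method

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } s\ge 0,\qquad x=(u,s)\in\mathbf R^{n-p}\times\mathbf R^p, \tag{1}$$

where $f$ is $C^\infty$. We initialize the slack variables of Ref. 1 at $s$ and give them the same steplength as $x$, so they always equal $s$. An iterate is then $v=(x,z)$, and open sets refer to this space. We call $v$ *interior* if $(s,z)>0$. Let $S=\mathrm{diag}(s)$ and $Z=\mathrm{diag}(z)$, let $e$ be the vector of ones, and put

$$w=Sz,\qquad G(v)=\nabla f(x)-(0,z),\qquad F(v)=(G(v),w),\qquad \phi=\|F\|_2^2 .$$

The perturbed Newton direction solves $F'(v)\Delta v=-F(v)+(0,\mu e)$. Eliminating $\Delta z$ gives

$$\big[\nabla^2f+\mathrm{diag}(0,S^{-1}Z)\big]\Delta x=-\nabla f+(0,\mu S^{-1}e). \tag{2}$$

At each iteration we allow any

$$0\le\mu\le s^Tz/p. \tag{3}$$

This covers both choices in Ref. 1, namely $\sigma\min_iw_i$ and $\sigma s^Tz/p$ with $\sigma\in(0,1)$. Define

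$$r_i=-\Delta s_i/s_i,\qquad \tilde r_i=\Delta z_i/z_i,\qquad \eta_i=\mu/w_i-1 .$$

Linearized complementarity says that $\tilde r_i=r_i+\eta_i$. Along $v+\alpha\Delta v$ the products are

$$w_i(\alpha)=(1-\alpha)w_i+\alpha\mu-\alpha^2w_ir_i\tilde r_i. \tag{4}$$

The next iterate is $v^+=(x+\alpha_s\Delta x,\ z+\alpha_z\Delta z)$. We consider three rules, with parameters $\tau_k,\vartheta\in(0,1)$.

**Rule I:** $\alpha_s=\alpha_z=\tau_k/\max_i\{1,r_i,-\tilde r_i\}$.

**Rule II:** $\alpha_s=\tau_k/\max_i\{1,r_i\}$ and $\alpha_z=\tau_k/\max_i\{1,-\tilde r_i\}$.

**Rule III:** $\alpha_s=\alpha_z$ is the largest $\alpha\le1$ such that $\min_iw_i(\alpha')\ge\vartheta\, e^Tw(\alpha')/p$ for all $\alpha'\in[0,\alpha]$.

Rule I is the rule of Theorem 5.2 in Ref. 1. Rule II is Algorithm 1 of that paper with one primal and one dual steplength. Rule III is its Algorithm 2 with a fixed centrality level and without the second safeguard, numbered (55) there. That algorithm requires the initial ratio $p\min_iw_i/s^Tz$ to be at most $2\vartheta$, which will hold for our starting points.

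Fix $\beta\in(0,1)$. The sufficient decrease test is

$$\phi(v^+)\le\phi(v)+\beta\alpha_s\nabla\phi(v)^T\Delta v. \tag{5}$$

A *trap in* $W$ is a nonempty open set $U\subset W$ such that, for every $v_0\in U$ and all choices of $\mu_k$ satisfying (3):

1. the iterates are well defined, are interior, and remain in $W$;
2. every step satisfies (5) and decreases $f$;
3. the iterates converge, and $\lim x_k$ is not a KKT point of (1).

In particular, a backtracking linesearch never intervenes. We write

$$V(u)=-[\nabla^2_{uu}f(u,0)]^{-1}\nabla_uf(u,0).$$

**Proposition 2.1** *Let $\bar v=((\bar u,0),0)$, where $\nabla^2f(\bar u,0)$ is positive definite and $V(\bar u)\ne0$. Let $K>0$. If (3) holds, $\alpha_z\le K\alpha_s$, and $\|v-\bar v\|$, $\|\Delta s\|$, $\|\Delta z\|$, $\alpha_s$ are sufficiently small, then the step satisfies (5) and decreases $f$.*

**Proof:** As these quantities tend to zero, $\mu\to0$ and $\Delta u\to V(\bar u)$. The limiting direction is a descent direction for $f$. Also $F(v^+)=(1-\alpha_s)F(v)+o(\alpha_s)$ and $F(\bar v)\neq0$, so $\phi(v^+)=(1-2\alpha_s+o(\alpha_s))\phi(v)$. Since $\nabla\phi^T\Delta v=-2\phi+2\mu s^Tz\ge-2\phi$, condition (5) follows. □

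We call a periodic orbit of a map *attracting* if the product of the Jacobians along it has spectral radius less than one. The next fact is standard.

**Proposition 2.2** *Let $X^j$, $j$ modulo $m$, be an attracting periodic orbit of $\Phi(\cdot\,;\tau)$, where $\Phi$ is $C^1$ near each $(X^j;\tau)$. There are arbitrarily small compact neighborhoods $\mathcal N_j$ of $X^j$, and $\epsilon_0>0$, such that*

$$X\in\mathcal N_j,\quad |\tau'-\tau|\le\epsilon_0,\quad \|X^+-\Phi(X;\tau')\|\le\epsilon_0\quad\Longrightarrow\quad X^+\in\mathcal N_{j+1}.$$

**Proof:** Let $\Phi_j'$ be the Jacobian at $X^j$, and choose $\theta<1$ with $\theta^m$ above the spectral radius. The norms $\|h\|_j=\sum_{l\ge0}\theta^{-l}\|\Phi'_{j+l-1}\cdots\Phi'_jh\|$ satisfy $\|\Phi_j'h\|_{j+1}\le\theta\|h\|_j$. Take balls of a small common radius in these norms. Each is mapped into the interior of the next, and compactness gives $\epsilon_0$. □

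## 3 Failure of Local Convergence

In this section $p=2$ and $u=(u_1,u_2,u_3,y)$, where $y=(y_{il})$ with $i=1,2$ and $l=0,\dots,7$. Thus $n=21$. Put

$$t=u_1^2-u_3,\qquad q=u_2-u_1^2,\qquad c_i(u)=\sum_{l=0}^7y_{il}\,t^{15-2l}q^l,$$

and

$$f(x)=\tfrac12\|x\|^2-u_1^2u_2+s_1c_1(u)+s_2c_2(u). \tag{6}$$

We have $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Hence $v^*=0$ is a local solution satisfying Assumptions A4.1–A4.4 of Ref. 1. Only strict complementarity, A4.5, fails. The main result is Theorem 3.1, which states that every neighborhood of $v^*$ contains a trap for each rule.

On the trapped sequences, $t$ will be asymptotically proportional to the sum of the remaining steplengths, and $q$ to the sum of their squares. The functions $c_i$ feed these two quantities back into the steplength. The variables $y$ hardly move, so the starting point selects the feedback law.

Fix a rule and its parameter $\tau$ or $\vartheta$, and let $\omega=\vartheta/(2-\vartheta)$. When $r\approx\tilde r$ is large, the steplengths will be described by the following functions of $R\in\mathbf R^2$:

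$$\begin{array}{ll}
\text{Rule I:}& D_s=D_z=\tau/\max_i|R_i|,\\
\text{Rule II:}& D_s=\tau/\max_iR_i,\quad D_z=\tau/\max_i(-R_i)\qquad(R_1R_2<0),\\
\text{Rule III:}& D_s=D_z=\sqrt{(1-\omega^2)/(R_i^2-\omega^2R_{i'}^2)}\qquad(|R_i|>|R_{i'}|).
\end{array}$$

Here $i'=3-i$. These functions are positively homogeneous of degree $-1$. The corresponding factors for $z_i$ and $s_i$ are

$$P_i(R)=1+D_z(R)R_i,\qquad Q_i(R)=1-D_s(R)R_i .$$

They are homogeneous of degree zero. Locally, therefore, $\log(P_1/P_2)$ is a function of $\log|R_1/R_2|$. Let $M(R)$ be one minus its derivative.

**Lemma 3.1** *There are $R^0,\dots,R^3$ with nonzero components, near which $D_s,D_z$ are smooth and $P_i,Q_i$ are positive, such that*

$$\prod_jP_i(R^j)=\Lambda,\quad \prod_jQ_i(R^j)=\Lambda'\quad(i=1,2),\qquad 0<\Lambda'<\Lambda<1,\qquad 0<M(R^j)<1 .$$

*The number $\Lambda$ can be chosen outside any given finite set. For Rule III, the component of larger modulus is the first for even $j$ and the second for odd $j$.*

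**Proof:** Let $b>0$ be small. For Rules I and III take

$$(1,b),\quad(b,1),\quad(-1,b),\quad(b,-1).$$

At these points $D_s=D_z$ has a common value $D(b)$, which is smooth and even in $b$, with $0<D(0)<1$. We find

$$\Lambda=(1-D^2)(1+bD)^2,\qquad \Lambda'=(1-D^2)(1-bD)^2,$$

$$M=1-b\frac{d}{db}\log\frac{1+bD}{1\pm D}=1-D(0)b+O(b^2).$$

For Rule II take $R^0=R^2=(1+b,-1)$ and $R^1=R^3=(-1,1+b)$. Then

$$\Lambda=(1-\tau)^2(1+\tau+\tau b)^2,\qquad \Lambda'=(1-\tau)^2\Big(1+\frac{\tau}{1+b}\Big)^2,\qquad M=\frac1{1+\tau+\tau b}.$$

In each case the inequalities hold for small $b$, and $d\Lambda/db>0$ at $b=0$. □

Given polynomials $\psi_1,\psi_2$, define a map $\Phi$ of $X=(\rho,\zeta_1,\zeta_2)$ by

$$\begin{gathered}
R_i=\psi_i(\rho)\exp(-\zeta_i),\qquad d=D_s(R),\\
\rho^+=\frac{\rho-d^2}{(1-d)^2},\qquad \zeta_i^+=\zeta_i+\log P_i(R)-15\log(1-d).
\end{gathered}\tag{7}$$

**Lemma 3.2** *There are $\psi_1,\psi_2$ of degree at most 7 for which $\Phi$ has an attracting periodic orbit $X^0,\dots,X^3$. At $X^j$ the vector $R$ is a positive multiple of $R^j$, and the product of the four factors $1-d$ is $\lambda=\Lambda^{1/15}$.*

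**Proof:** Define

$$\delta_k=\lambda^{\lfloor k/4\rfloor},\qquad T_j=\sum_{k\ge j}\delta_k,\qquad d_j=\delta_j/T_j,\qquad \rho_j=T_j^{-2}\sum_{k\ge j}\delta_k^2 .$$

The numbers $d_j,\rho_j$ have period four and satisfy the recurrence for $\rho$ in (7). Also $\prod_{j=0}^3(1-d_j)=\lambda$ and $\rho_j<d_j<1$. For $0\le j\le3$, $\rho_j$ is a rational function of $\lambda$ with value $1/(4-j)$ at zero. Excluding finitely many $\Lambda$, we may assume that $\rho_0,\dots,\rho_3$ are distinct.

Rescale $R^j$ so that $D_s(R^j)=d_j$. Put $\zeta^0=0$ and

$$\zeta_i^{j+1}=\zeta_i^j+\log P_i(R^j)-15\log(1-d_j).$$

Then $\zeta^4=0$, because $\lambda^{15}=\Lambda$. For arbitrary numbers $g_0,\dots,g_3$, Hermite interpolation gives polynomials of degree at most 7 with

$$\psi_i(\rho_j)=R_i^j\exp(\zeta_i^j),\qquad \psi_i'(\rho_j)=g_j\psi_i(\rho_j).$$

Thus $X^j=(\rho_j,\zeta^j)$ is a periodic orbit. It remains to choose the $g_j$.

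Denote first-order variations at $X^j$ by hats. The variation of $\log|R_i|$ is $g_j\hat\rho-\hat\zeta_i$. Hence one step multiplies $\hat\zeta_1-\hat\zeta_2$ by $M(R^j)$. This accounts for the eigenvalue $\prod_jM(R^j)\in(0,1)$.

On the invariant plane $\hat\zeta_1=\hat\zeta_2=\hat\zeta$, the factors $P_i$ do not vary, and the variation of $\log d$ is $\hat\zeta-g_j\hat\rho$. The Jacobian on this plane is

$$J_j=\begin{pmatrix}A_j-B_jg_j&B_j\\-C_jg_j&1+C_j\end{pmatrix},$$

where

$$A_j=\frac1{(1-d_j)^2},\qquad B_j=\frac{2d_j(\rho_j-d_j)}{(1-d_j)^3}\ne0,\qquad C_j=\frac{15d_j}{1-d_j}.$$

Take $g_0=A_0(1+C_0)/B_0$. Then $J_0=h\ell^T$ with $h=(B_0,1+C_0)^T$ and $\ell=(-A_0C_0/B_0,1)^T$. The eigenvalues of $J_3J_2J_1J_0$ are zero and $\ell^TJ_3J_2J_1h$.

Since all $B_j$ are nonzero, we can choose $g_1$ and then $g_2$ so that $J_1h$ and $J_2J_1h$ have nonzero first components. The remaining eigenvalue is then affine in $g_3$, with slope a nonzero multiple of $\ell^T(B_3,C_3)^T$. This slope is nonzero, because

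$$\frac{B_0}{A_0C_0}=\frac2{15}\Big(\rho_0-\frac{\delta_4}{T_4}\Big),\qquad \frac{B_3}{C_3}=\frac2{15}\Big(\rho_0-\frac{\delta_3}{T_4}\Big),\qquad \delta_3\ne\delta_4 .$$

We choose $g_3$ to make this eigenvalue zero. □

We now relate (7) to the Newton iteration. Fix $a>0$ so small that $6a^2<1$ and $\nabla^2f(\bar u,0)$ is positive definite, where $\bar u=(a,a^2,a^2,0)$. Put $\bar v=((\bar u,0),0)$. From $f(u,0)=\frac12\|u\|^2-u_1^2u_2$ we obtain

$$V_3=-u_3,\qquad V_y=-y,\qquad \nabla q^TV=-q. \tag{8}$$

At $\bar u$ we have $V_1=-a(1-2a^2)/(1-6a^2)$. Therefore

$$\kappa:=-\nabla t(\bar u)^TV(\bar u)=\frac{a^2(1+2a^2)}{1-6a^2}>0,\qquad \nu:=V_1(\bar u)^2>0 .$$

Define $\bar y$ by the identities

$$\psi_i(\rho)=-\sum_{l=0}^7(15-2l)\,\bar y_{il}\,(\nu\rho/\kappa^2)^l .$$

For a scale $\chi>0$ and an interior point with $t>0$, define $X(v)$ by

$$\rho=\frac{\kappa^2q}{\nu t^2},\qquad \zeta_i=\log\frac{z_i}{\chi t^{15}} .$$

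The error in (7) will be controlled by two groups of quantities:

$$t/\chi,\qquad s_1/z_1,\qquad s_2/z_2,\qquad tw_1/w_2,\qquad tw_2/w_1, \tag{9}$$

$$\chi,\qquad |u_1-a|,\qquad \|y/\chi-\bar y\|. \tag{10}$$

**Lemma 3.3** *Let $X(v)$ lie in a sufficiently small fixed neighborhood of $X^j$, let $\tau_k$ be near $\tau$, and let (3) hold. Suppose that the quantities (9) and (10) are at most $\epsilon$. For Rule III suppose also that $\omega\le w_{i'}/w_i\le\omega+\epsilon$, where $|R^j_i|>|R^j_{i'}|$. If $\epsilon$ is sufficiently small, then $\Delta u=O(1)$, $(\Delta s,\Delta z)=O(t^{14})$, and, for both components,*

$$\begin{gathered}
\kappa\alpha_s/t=D_s(R)+O(\epsilon),\qquad \kappa\alpha_z/t=D_z(R)+O(\epsilon),\\
t^+/t=1-d+O(\epsilon),\qquad z_i^+/z_i=P_i(R)+O(\epsilon),\qquad s_i^+/s_i=Q_i(R)+O(\epsilon),\\
X(v^+)=\Phi(X(v))+O(\epsilon).
\end{gathered}$$

*For Rules I and II the right-hand sides use $\tau_k$ in place of $\tau$. For Rule III the extra hypothesis holds at $v^+$ for $j+1$, with ratio exactly $\omega$. The constants do not depend on $\chi$, $v$, or $\mu$.*

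**Proof:** The hypotheses give $t\le\epsilon$, $q=O(t^2)$, $(s,z)=O(t^{15})$, and $v-\bar v=O(\epsilon)$. By (3), $|t\eta_i|\le\epsilon$. Hence $\mu/s_i=(1+\eta_i)z_i$ is bounded, and (2) gives $\Delta x=O(1)$. Since $\nabla c_i=O(t^{13})$, the $u$-rows of the Newton system give

$$\Delta u=V(u)+O(t^{13}). \tag{11}$$

The $s$-rows read $\Delta z_i-\Delta s_i=\nabla c_i^T\Delta u+c_i+s_i-z_i$. By (8) and (11),

$$\Delta z_i-\Delta s_i=(\nabla t^TV)\sum_l(15-2l)y_{il}t^{14-2l}q^l+O(t^{15})=\kappa\chi t^{14}\big(\psi_i(\rho)+O(\epsilon)\big).$$

The left-hand side equals $(z_i+s_i)r_i+z_i\eta_i$. Multiplying by $t/(\kappa z_i)$ yields

$$tr_i/\kappa=R_i+O(\epsilon),\qquad t\tilde r_i/\kappa=R_i+O(\epsilon). \tag{12}$$

This proves the bound on $(\Delta s,\Delta z)$, and the steplength formulas for Rules I and II.

Rule III requires $w_{i'}(\alpha)\ge\omega w_i(\alpha)$ and $w_i(\alpha)\ge\omega w_{i'}(\alpha)$. By (4),

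$$w_{i'}(\alpha)-\omega w_i(\alpha)=(1-\alpha)(w_{i'}-\omega w_i)+\alpha(1-\omega)\mu+\alpha^2(\omega w_ir_i\tilde r_i-w_{i'}r_{i'}\tilde r_{i'}).$$

All three terms are nonnegative on $[0,1]$; for the last we use (12) and $|R_i|>|R_{i'}|$. So only the second requirement limits the step. With $\alpha=t\delta/\kappa$, the expression $(w_i(\alpha)-\omega w_{i'}(\alpha))/w_i$ is a quadratic in $\delta$ whose coefficients are within $O(\epsilon)$ of those of

$$1-\omega^2-\delta^2(R_i^2-\omega^2R_{i'}^2).$$

Its positive root is $D_s(R)+O(\epsilon)$. The step ends there, with $w_i^+=\omega w_{i'}^+$.

The formulas for $s^+$ and $z^+$ now follow from (12). Finally, $t$ and $q$ are quadratic, so

$$\begin{aligned}
t^+&=t+\alpha_s\nabla t^T\Delta u+\alpha_s^2(\Delta u_1)^2=t\,(1-d+O(\epsilon)),\\
q^+&=q+\alpha_s\nabla q^T\Delta u-\alpha_s^2(\Delta u_1)^2=(\nu t^2/\kappa^2)(\rho-d^2+O(\epsilon)).
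\end{aligned}$$

In the second line we used $\nabla q^T\Delta u=O(t^2)$. Substitution in $X(v^+)$ completes the proof. □

**Theorem 3.1** *Consider problem (1) with objective (6), and let $W$ be any neighborhood of $v^*=0$. There is a trap in $W$ for each of the following:*

1. *Rule I or II, with any $\tau\in(0,1)$ and all sequences satisfying $|\tau_k-\tau|\le\epsilon_0$, where $\epsilon_0>0$ depends only on the rule and on $\tau$.*
2. *Rule III, with any $\vartheta\in(0,1)$.*
3. *Rule I or II with $\tau_k=T(v_k)$, where $T$ is any continuous function from a punctured neighborhood of $v^*$ to $(0,1)$.*

**Proof:** Apply Proposition 2.2 to the orbit of Lemma 3.2. On that orbit, one period of the factors $1-d$, $P_i$, $Q_i$ multiplies the quantities (9) by

$$\lambda,\qquad\Lambda'/\Lambda,\qquad\Lambda'/\Lambda,\qquad\lambda,\qquad\lambda .$$

Choose $\theta<1$ above these numbers. Take $\mathcal N_j$ and $\epsilon_0$ so small that the factors stay positive and the five multipliers stay below $\theta$, for all points of the $\mathcal N_j$ and all admissible $\tau_k$. These choices do not involve $a$.

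Next choose $a$ so that $\bar v$ is in the interior of $W$. By Lemma 3.3 and Proposition 2.1, there is $\epsilon>0$ such that the following statements hold as long as $X(v_k)\in\mathcal N_k$ and the other hypotheses of Lemma 3.3 are satisfied:

- The iterate $v_k$ lies in a fixed compact subset of $W$ on which $\nabla_uf\ne0$.
- The step satisfies (5), decreases $f$, and ends at an interior point with $X(v_{k+1})\in\mathcal N_{k+1}$.
- Each quantity in (9) is multiplied by a bounded factor in one step, and by at most $\theta$ in four steps.
- Each quantity in (10) changes by $O(t_k/\chi)$.

Let $\epsilon'$ bound (9) and (10) at $v_0$. By the last two statements and a geometric series, these quantities remain at most $K\epsilon'$, with $K$ independent of $k$ and $\chi$. If $K\epsilon'\le\epsilon$, then by induction the hypotheses persist for all $k$. Hence $t_k$, $s_k$, $z_k$, and the steplengths tend to zero geometrically. The iterates converge, and $\nabla_uf\ne0$ at the limit.

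To find starting points, take $\chi<\epsilon'$, $u_1=a$, and $y=\chi\bar y$. Choose $t>0$ sufficiently small, and determine $q$ and $z$ from $X(v_0)=X^0$. Then choose $s>0$ sufficiently small, with $w_2/w_1$ slightly above $\omega$ for Rule III and equal to one otherwise. All requirements hold strictly, so they hold on an open set. This proves statements 1 and 2.

The trapped sequences can be confined to any neighborhood of $\bar v$ without changing $\epsilon_0$. For statement 3, take $\tau=T(\bar v)$ and confine them to a neighborhood on which $|T-\tau|\le\epsilon_0$. □

Statement 3 includes $\tau_k=1-\|F(v_k)\|$, a choice under which Theorem 5.1 of Ref. 1 gives quadratic convergence at strictly complementary solutions, for suitable $\mu_k$.

**Corollary 3.1** *Fix a rule with a constant parameter, and let $\epsilon>0$. There is a smooth objective with $\|\nabla^2f-I\|\le\epsilon$ on $\mathbf R^{21}$ whose solution is strictly complementary and for which a trap exists.*

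**Proof:** Let $\varpi$ be smooth, compactly supported, and equal to one near zero. Multiply the terms of (6) of degree at least three by $\varpi(x/b)$. The Hessian is then $I+O(b)$ everywhere, and $f$ is unchanged near zero. Choose a trap whose sequences stay in the unchanged region and near some $\bar v\ne0$.

Now add $b''(s_1+s_2)\varpi(x/b')$, with $b'$ so small that these sequences avoid its support. For small $b''>0$ the Hessian bound persists. The solution is still the origin, and its multipliers are $(b'',b'')$. □

In this corollary the Hessian is Lipschitz continuous and, for $\epsilon<1$, uniformly positive definite. The constraint gradients are orthonormal and the iterates are bounded. So Assumptions A6.1–A6.4 of Ref. 1 hold, and the second safeguard cannot be removed from its Theorem 6.1.

## 4 Stability under Perturbation of the Objective

The objective (6) has a special structure. We now show that, for Rule I and certain fractions, failure occurs on an open set of degenerate problems. In this section $p=1$.

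Let $L$ denote differentiation along $V$, and put

$$c(u)=\frac{\partial f}{\partial s}(u,0),\qquad \xi=c+Lc .$$

We call $\bar u$ a *tangency point of modulus* $A$ if $\nabla^2f(\bar u,0)$ is positive definite and, at $\bar u$,

$$\xi=L\xi=0,\qquad L^2\xi>0,\qquad V^T\nabla^2\xi\,V=2A\,L^2\xi. \tag{13}$$

Necessarily $V(\bar u)\ne0$. Near such a point the role of (7) is played by the following map of $(Y,H)$, in which $b=1/A$:

$$d=\frac H{|Y|},\qquad Y^+=\frac{Y-d+d^2}{(1-bd)^2},\qquad H^+=\frac{(1+\tau\,\mathrm{sign}\,Y)H}{(1-bd)^3}. \tag{14}$$

For $N\ge2$, the strictly concave function $N\log(1+\tau)+\log(1-\tau)$ has one root $\bar\tau_N$ in $(0,1)$, and its slope there is negative. We have $\bar\tau_2\approx0.618$, $\bar\tau_7\approx0.992$, and $\bar\tau_N\to1$.

**Lemma 4.1** *For each $N\ge2$ there is $\epsilon_N>0$ with the following property. If $\bar\tau_N<\tau<\bar\tau_N+\epsilon_N$, then for some $A>1$ the map (14) has an attracting orbit of period $N+1$ with $Y_0,\dots,Y_{N-1}>0>Y_N$ and $0<bd_j<1$.*

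**Proof:** We begin with $b=0$ and $\tau=\bar\tau_N$. For $a\in(1/2,2/3)$ put

$$H_j=a^2(2a-1)(1+\tau)^{j-N+1}\quad(0\le j\le N),\qquad Y_{N-1}=a(2a-1).$$

Then $d_{N-1}=a$, $Y_N=-a(2-3a)<0$, and $(1-\tau)H_N=H_0$. The derivative of $Y^+$ with respect to $Y$ at step $j$ is

$$\ell_j=1-(2d_j-1)d_j/Y_j ,$$

so $\ell_{N-1}=0$.

On $Y>0$, the function $Y-H/Y+H^2/Y^2$ has a single critical point. It is a minimum, at which $H=d^2(2d-1)$ and the value is $3d^2-2d$. For $H<H_{N-1}$ this $d$ is less than $a$, so the minimum value is negative. We can therefore solve backwards for $Y_{N-2},\dots,Y_0$, each time on the increasing branch. These numbers depend continuously on $a$, and for $j\le N-2$,

$$\ell_j>0,\qquad 0<d_j<a,\qquad 0<Y_j\le Y_{j+1}+\tfrac14 .$$

As $a$ runs through its interval, $d_N=(1+\tau)a(2a-1)/(2-3a)$ runs from $0$ to $\infty$. The expression $Y_N-d_N+d_N^2-Y_0$ is negative when $d_N\le1$ and tends to $+\infty$. So it vanishes for some $a$ with $d_N>1$. This gives a periodic orbit.

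In the coordinates $(Y,\log H)$, the Jacobian of the return map has the form $\left(\begin{smallmatrix}0&k\\0&1\end{smallmatrix}\right)$. Let primes denote variations along the orbit induced by the eigenvector $(k,1)$, and put $\Gamma_j=Y_j'-Y_j$. Then

$$d_j'=-d_j\Gamma_j/Y_j,\qquad \Gamma_{j+1}=\ell_j\Gamma_j+d_j(1-d_j).$$

Hence $\Gamma_N=a(1-a)>|Y_N|$, and

$$\Gamma_0=\Gamma_{N+1}>(2d_N-1)d_N+d_N(1-d_N)>0 .$$

By induction, $\Gamma_j>0$ and $d_j'<0$ for $j<N$. Periodicity of $Y_j'$ gives $\sum_j(2d_j-1)d_j'=0$. Consequently

$$\sum_{j=0}^Nd_j'=\sum_{j<N}d_j'\Big(1-\frac{2d_j-1}{2d_N-1}\Big)<0. \tag{15}$$

Now let $b$ be small. The return map adds to $\log H$ the amount

$$N\log(1+\tau)+\log(1-\tau)-3\sum_j\log(1-bd_j). \tag{16}$$

Keep $H_0$ fixed, and regard the two fixed-point equations as equations for $(Y_0,\tau)$. At $b=0$ their Jacobian is triangular and nonsingular. The implicit function theorem gives a periodic orbit for $\tau=\tau(b)$, and (16) shows that $\tau(b)>\bar\tau_N$ for small $b>0$.

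One eigenvalue of the return map is $O(b)$. At $b=0$ the other has left eigenvector $(0,1)$ and right eigenvector $(k,1)$. By (16) it equals $1+3b\sum_jd_j'+O(b^2)$, which lies in $(0,1)$ by (15). As $b$ ranges over small positive values, $\tau(b)$ covers an interval with left endpoint $\bar\tau_N$. □

Let $\mathcal T$ be the union of these intervals. It is an open subset of $(0,1)$ that accumulates at one.

**Lemma 4.2** *Let $\tau\in\mathcal T$, let $A$ be as in Lemma 4.1, and let $\bar u$ be a tangency point of modulus $A$. Then there is a trap for Rule I, with $\tau_k=\tau$, in every neighborhood of $((\bar u,0),0)$.*

**Proof:** Put $h=L^2\xi(\bar u)$ and

$$t=-L\xi(u)/h,\qquad Y=\frac{A\xi(u)}{ht^2},\qquad H=\frac{\tau A^2z}{ht^3}.$$

Suppose that $(Y,H)$ is near the periodic orbit, that $t>0$, and that $t$, $s/z$, and $\|u-\bar u\|$ are at most $\epsilon$. Then $|\xi|$ and $z$ are of exact order $t^2$ and $t^3$. Elimination in the Newton system gives

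$$\Delta u=V(u)+O(s+|\Delta s|),\qquad \Delta z=k\Delta s+\xi(u)+O(t^3),$$

where $k$ is the Schur complement of $\nabla^2_{uu}f$ in $\nabla^2f$. Since $|\eta|\le1$, we obtain $(z+ks)r=\xi+O(t^3)$. So both $r$ and $\tilde r$ equal $(\xi/z)(1+O(\epsilon))$. It follows that $(\Delta s,\Delta z)=O(t^2)$ and

$$\alpha_s=\frac tA(d+O(\epsilon)),\qquad \frac{z^+}z=1+\tau\,\mathrm{sign}\,Y+O(\epsilon),\qquad \frac{s^+}s=1-\tau\,\mathrm{sign}\,Y+O(\epsilon).$$

As $u^+=u+\alpha_sV(u)+O(t^3)$, Taylor's theorem and (13) give

$$\xi^+=\xi-ht\alpha_s+Ah\alpha_s^2+O(\epsilon t^2),\qquad t^+=t-\alpha_s+O(\epsilon t).$$

Thus $(Y,H)$ follows (14) with error $O(\epsilon)$.

On the orbit, one period multiplies $t$ by $\prod_j(1-bd_j)<1$ and $s/z$ by $((1-\tau)/(1+\tau))^{N-1}<1$. Each step moves $u$ by $O(t)$. The induction in the proof of Theorem 3.1 therefore applies, with $t$ and $s/z$ in place of (9), and $\|u-\bar u\|$ in place of (10).

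It remains to find starting points. If $\nabla\xi(\bar u)$ were zero, (13) would force $A=1/2$. So $\nabla\xi(\bar u)$ is nonzero. It is orthogonal to $V(\bar u)$, whereas $\nabla t(\bar u)$ is not. Hence $(\xi,t)$ takes all small values near $\bar u$. We can thus arrange $(Y,H)=(Y_0,H_0)$ with $t$, $s/z$, and $\|u-\bar u\|$ arbitrarily small. A small neighborhood of such a point is a trap. □

**Theorem 4.1** *There are a polynomial $f^*$ on $\mathbf R^5$, with $\nabla f^*(0)=0$ and $\nabla^2f^*(0)=I$, and a number $\epsilon>0$ with the following property. Let $f$ be smooth with $\nabla f(0)=0$, and let its derivatives of orders 2 through 6 at zero be within $\epsilon$ of those of $f^*$. Then, for problem (1) with $p=1$ and every $\tau\in\mathcal T$, Rule I with $\tau_k=\tau$ has a trap in every neighborhood of $v^*=0$.*

**Proof:** If $\nabla f(0)=0$ and $\nabla^2f(0)$ is positive definite, then $V=-u+O(\|u\|^2)$ and $\xi=O(\|u\|^2)$. The operator $L$ multiplies a leading Taylor term of degree $j$ by $-j$. Hence the functions

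$$\begin{gathered}
E_1=\xi,\qquad E_2=(L+2)\xi,\\
E_3=V^T\nabla^2\xi\,V-L^2\xi-L\xi=-\nabla\xi^T(V'V+V),\qquad E_4=(L+3)E_2
\end{gathered}$$

vanish at zero to orders at least $2,3,3,4$, respectively. Let $\hat E_i$ be their Taylor terms of these degrees. They depend continuously on the derivatives of $f$ at zero of order at most six. Conditions (13) are equivalent to

$$E_1=E_2=E_3-(2A-1)E_4=0,\qquad E_4>0. \tag{17}$$

Suppose that on the hyperplane $u_1=1$ of $\mathbf R^4$ the map $(\hat E_1,\hat E_2,\hat E_3)$ has a nonsingular zero at which $\hat E_4>0$. This condition is open in the derivatives of $f$.

Substitute $u=a(1,y)$ in (17), with $y\in\mathbf R^3$, and divide the three equations by $a^2,a^3,a^3$. They extend smoothly to $a=0$, where they become $\hat E_i(1,y)=0$. By the implicit function theorem, for every $A$ there is a solution of (17) for each small $a>0$. These tangency points tend to zero, and Lemma 4.2 supplies the traps.

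It remains to exhibit one $f^*$ satisfying the open condition. Let $f_0=\frac12\|u\|^2+u_1^2u_2$ and $\pi=\nabla f_0(u)$. Put

$$k_2=\pi_1\pi_3+\tfrac12\pi_2^2,\qquad k_3=\pi_1^2\pi_4,\qquad k_4=\pi_1^4,$$

$$f^*=f_0+\tfrac12s^2-s\big(k_2+\tfrac12k_3+\tfrac13k_4\big).$$

Since $L\pi=-\pi$, we have $Lk_j=-jk_j$. So $\xi=k_2+k_3+k_4$, $E_2=-k_3-2k_4$, and $E_4=2k_4$. Differentiating $\nabla^2f_0\,V=-\nabla f_0$ along $V$ gives $V'V+V=-2\nabla(u_1^2u_2)+O(\|u\|^3)$. On $u_1=1$, therefore,

$$\hat E_1=u_3+\tfrac12u_2^2,\qquad \hat E_2=-u_4,\qquad \hat E_3=2u_2+4u_2u_3,\qquad \hat E_4=2 .$$

The point $u_2=u_3=u_4=0$ is the required nonsingular zero. □

## 5 The Algorithm with Both Safeguards

We now consider Algorithm 2 of Ref. 1 in full, with a constant $\gamma\in[1/2,1)$ and $\beta\le1/2$. It uses $\mu_k=\sigma_ks_k^Tz_k/p$. Its trial steplength is the largest $\alpha\le1$ such that, along the whole step,

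$$\min_iw_i\ge\gamma\vartheta_1\,s^Tz/p,\qquad s^Tz\ge\gamma\vartheta_2\|G\|. \tag{18}$$

Here $\vartheta_1$ and $\vartheta_2$ are the values of $p\min_iw_i/s^Tz$ and $s^Tz/\|G\|$ at $v_0$. The algorithm then backtracks until (5) holds.

The second inequality in (18) excludes the sequences of Sections 3 and 4. However, without strict complementarity, second-order sufficiency does not keep the Newton matrix nonsingular near the solution. Attraction to singular points, as studied in Ref. 7, can then occur at every scale. Consider

$$\text{minimize } \tfrac12s^TBs\quad\text{subject to } s\ge0,\qquad B=\begin{pmatrix}1&2\\2&1\end{pmatrix}. \tag{19}$$

Since $s^TBs\ge\|s\|^2$ for $s\ge0$, the origin is the only KKT point, and second-order sufficiency holds on the whole critical cone.

**Theorem 5.1** *Let $0<\sigma_-\le\sigma_+<1$. There are $\hat\gamma<1$ and a nonempty open cone $U$ of interior points with the following property. For $v_0\in U$, $\gamma\in[\hat\gamma,1)$, and any $\sigma_k\in[\sigma_-,\sigma_+]$, the algorithm applied to (19) either reaches a singular Newton matrix or converges to a non-KKT point.*

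**Proof:** Let $K=B+S^{-1}Z$ and $\delta=\det K$. By (2), the scaled direction $\hat v=(\hat s,\hat z)=\delta\,\Delta v$ extends smoothly across $\delta=0$. We first find an interior point with $\delta=0$, $G\ne0$, and $w_1>w_2$ at which, for all $\sigma\in[\sigma_-,\sigma_+]$,

$$\frac{\hat s_1\hat z_1}{w_1}<\frac{\hat s_2\hat z_2}{w_2}<0,\qquad \Big|1-\sigma\,s^Tz\,\frac{\nabla\delta^T\hat v}{\hat s^T\hat z}\Big|<1. \tag{20}$$

Begin with $s_i=1/z_i$, where $(1+z_1^2)(1+z_2^2)=4$ and $z_2>0$ is small. Then $w=e$, $\delta=0$, and $G\ne0$. The kernel of $K$ is spanned by $h=(1+z_2^2,-2)^T$, and the adjugate of $K$ is $hh^T/h_1$. Put $m_i=h_iz_i$, so that $m_2/m_1\to0$ as $z_2\to0$. Using $Bh=-Z^2h$, we obtain

$$\hat s=\nu h,\qquad \hat z=-\nu Z^2h,\qquad \nu=(1+\sigma)(m_1+m_2)/h_1,$$

$$\hat s_i\hat z_i=-\nu^2m_i^2,\qquad \nabla\delta^T\hat v=-2\nu(m_1^3+m_2^3)/h_1 .$$

The expression inside the absolute value in (20) is therefore

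$$1-\frac{4\sigma}{1+\sigma}\cdot\frac{m_1^3+m_2^3}{(m_1+m_2)(m_1^2+m_2^2)} .$$

As $z_2\to0$ it tends uniformly to $(1-3\sigma)/(1+\sigma)\in(-1,1)$. So (20) holds for small $z_2$. Now multiply $(s_1,z_1)$ by a factor slightly above one. This leaves $K$ unchanged, preserves (20) and $G\neq0$, and gives $w_1>w_2$. Call the resulting point $v^\circ$.

Consider an iterate in a small ball about $v^\circ$, with $\delta\ne0$ and with $\Theta=s^Tz-\gamma\vartheta_2\|G\|\ge0$ small. Since $G$ is linear, the second inequality in (18) becomes

$$(1-\alpha)\Theta+\alpha\sigma s^Tz+\alpha^2\delta^{-2}\hat s^T\hat z\ge0 .$$

The positive root satisfies $\alpha=O(\delta^2+|\delta|\sqrt\Theta)$. The corresponding displacement is $O(|\delta|+\sqrt\Theta)$.

We claim that this step is taken. By (4), (20), and $w_1>w_2$,

$$w_1w_2(\alpha')-w_2w_1(\alpha')=\alpha'\mu(w_1-w_2)+\frac{\alpha'^2w_1w_2}{\delta^2}\Big(\frac{\hat s_2\hat z_2}{w_2}-\frac{\hat s_1\hat z_1}{w_1}\Big)\ge0 .$$

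Thus $w_2/w_1$ never falls below its initial value while the iterates stay in the ball, and the first inequality in (18) holds. Next, both second-order terms in (4) are negative and $w^+>0$. Hence

$$\phi(v^+)\le\|F+\alpha F'\Delta v\|^2\le\phi+\alpha\nabla\phi^T\Delta v+\alpha^2\phi ,$$

where we used $\|\mu e-w\|\le\|w\|$. The Cauchy-Schwarz inequality gives $\nabla\phi^T\Delta v\le-2(1-\sigma)\phi$. So (5) holds once $\alpha\le1-\sigma_+$, and the claim follows.

At the first iteration $\Theta=(1-\gamma)s_0^Tz_0$. Afterwards $\Theta=0$, so $\alpha=-\sigma\delta^2s^Tz/\hat s^T\hat z$ and

$$\delta^+=\delta\Big(1-\sigma\,s^Tz\,\frac{\nabla\delta^T\hat v}{\hat s^T\hat z}+O(\delta)\Big).$$

By (20), $|\delta_k|$ decreases geometrically for $k\ge1$. The total displacement is thus $O(|\delta_0|+\sqrt{1-\gamma})$. For $v_0$ near $v^\circ$ and $\gamma$ near one, the iterates stay in the ball. Either some $\delta_k$ is zero, or they converge to a point with $s>0$, which is not a KKT point.

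Multiplying $v_0$ by a positive number multiplies the directions by that number and leaves the trial steplengths unchanged. Our verification of (5) does not depend on this scale. Hence the starting points just found generate the required cone. □

## 6 Concluding Remarks

Strict complementarity cannot be removed from the local convergence theorem of Ref. 1, even for a locally strongly convex polynomial with bound constraints and with no claim on the rate. Neither separate primal and dual steplengths nor the centrality condition repairs this. When both safeguards are enforced with $\gamma$ near one, second-order sufficiency is still not enough.

These are worst-case results. The traps of Sections 3 and 4 are open but thin, and we make no claim about how often they are met in computation. Stability under perturbation of the objective was proved only for Rule I and $\tau\in\mathcal T$; we do not know whether it holds for every $\tau$. Finally, all three constructions use (3). They do not apply to methods that hold $\mu$ fixed until a barrier subproblem has been solved approximately.

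## References

1. EL-BAKRY, A. S., TAPIA, R. A., TSUCHIYA, T., and ZHANG, Y., *On the formulation and theory of the Newton interior-point method for nonlinear programming,* Journal of Optimization Theory and Applications, Vol. 89, pp. 507–541, 1996.

2. MONTEIRO, R. D. C., and WRIGHT, S. J., *Local convergence of interior-point algorithms for degenerate monotone LCP,* Computational Optimization and Applications, Vol. 3, pp. 131–155, 1994.

3. EL-BAKRY, A. S., TAPIA, R. A., and ZHANG, Y., *On the convergence rate of Newton interior-point methods in the absence of strict complementarity,* Computational Optimization and Applications, Vol. 6, pp. 157–167, 1996.

4. YAMASHITA, H., and YABE, H., *Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization,* Mathematical Programming, Vol. 75, pp. 377–397, 1996.

5. WÄCHTER, A., and BIEGLER, L. T., *Failure of global convergence for a class of interior point methods for nonlinear programming,* Mathematical Programming, Vol. 88, pp. 565–574, 2000.

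6. BENSON, H. Y., SHANNO, D. F., and VANDERBEI, R. J., *Interior-point methods for nonconvex nonlinear programming: jamming and numerical testing,* Mathematical Programming, Vol. 99, pp. 35–48, 2004.

7. BYRD, R. H., MARAZZI, M., and NOCEDAL, J., *On the convergence of Newton iterations to non-stationary points,* Mathematical Programming, Vol. 99, pp. 127–148, 2004.

8. MASCARENHAS, W. F., *The affine scaling algorithm fails for stepsize 0.999,* SIAM Journal on Optimization, Vol. 7, pp. 34–46, 1997.

9. LEYFFER, S., *Penalty interior-point method fails to converge,* arXiv:math/0310357, 2003.

10. KOJIMA, M., MEGIDDO, N., and MIZUNO, S., *A primal-dual infeasible-interior-point algorithm for linear programming,* Mathematical Programming, Vol. 61, pp. 263–280, 1993.

11. ZELIKIN, M. I., and BORISOV, V. F., *Theory of Chattering Control,* Birkhäuser, Boston, 1994.

12. MASCARENHAS, W. F., *The BFGS method with exact line searches fails for non-convex objective functions,* Mathematical Programming, Vol. 99, pp. 49–61, 2004.

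13. DAI, Y.-H., *A perfect example for the BFGS method,* Mathematical Programming, Vol. 138, pp. 501–530, 2013.
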